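# Learning a Single Index Model from Anisotropic Data with Sample Reuse: The Exact Sample Exponent of Vanilla SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braun, Minh and Imaizumi (2025) studied how vanilla SGD on a ReLU neuron learns a Single Index Model (SIM) from $\mathcal N(0,Q)$ inputs. They asked whether reusing samples lowers the sample complexity to the rate set by the generative exponent. We show that their reuse algorithm does not reach this rate, and we determine what it does reach. For even links with information exponent $k\ge4$, every choice of constant nonnegative learning rates and initialization scale needs $(\operatorname{tr}Q)^{1+1/\Gamma-o(1)}$ samples. Here $\Gamma$ is an explicit function of $k$ and of two label-weighted covariance matrices. The bound is attained when the index is an eigenvector of $Q$. The optimal exponent varies continuously with $Q$ and takes every value in $(1,k-1]$. Finally, for each such link we give a well-conditioned covariance on which no learning-rate schedule, normalization or weight decay improves the exponent $k-1$.

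## 1 Introduction

In a SIM, the label depends on a high-dimensional input through one unknown direction $w^*$. For isotropic Gaussian inputs, online SGD finds this direction after about $d^{k-1}$ samples, where $k\ge3$ is the information exponent of the link (Ben Arous et al., 2021). Other algorithms are limited only by the generative exponent, which is the smallest information exponent obtainable by transforming the labels (Damian et al., 2024). Two gradient steps on the same sample perform such a transformation implicitly. With suitable activations, this gives nearly linear sample complexity when the generative exponent is at most two (Arnaboldi et al., 2024; Lee et al., 2024).

These guarantees assume isotropic inputs and renormalized weights. Braun, Minh and Imaizumi (2025), cited below as BMI, dropped both conventions for SGD without reuse. Their bound is about $D^{k-1}$ samples, where $D=\operatorname{tr}Q$. They also tested an unnormalized reuse algorithm, RepSGD, on one odd link, and left open whether reuse attains the generative exponent. This leads to our question:

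> *How far can sample reuse improve the bound $D^{k-1}$ for vanilla SGD?*

We answer it for even links.

- With constant learning rates, the exponent is at least $1+1/\Gamma>1$ (Theorem 1), and this is exact for eigenvector indices (Theorem 2). Even for $Q=I_d$, it is not determined by the information and generative exponents.
- If the two steps use the same learning rate, as in the experiment of BMI, reuse does not improve the exponent $k-1$.
- With arbitrary schedules there is a spectral threshold (Theorem 3). Above it, $D^{1+o(1)}$ samples suffice. Below it, $D^{k-1-o(1)}$ are necessary, and reuse at its usual strength prevents recovery for any polynomial time.

The main difficulty is that the mean update of RepSGD is not small near the uninformative region, so flatness of the loss cannot give the lower bound. We show instead that reuse runs a power iteration that amplifies both the signal and the bulk of the weights. The exponent is decided by their relative growth rates.

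### 1.1 Related work

**Sample reuse.** The benefit of reuse was identified by Dandi et al. (2024). Tsiolis et al. (2025) showed that, for spherical updates on isotropic data, the complexity moves from the information-exponent rate to the generative-exponent rate as the inner learning rate grows. Our intermediate exponents remain after all learning rates are optimized. Arnaboldi et al. (2024) expected their guarantee to hold without normalization. For the ReLU, which their experiments use but their theorem does not cover, we find that normalization changes the exponent.

**Lower bounds for SGD.** Barzilai and Shamir (2026) proved a bound $\tilde\Omega(d^{k-1})$ for unnormalized SGD with one gradient per sample. Their argument needs a small population gradient. Mousavi-Hosseini et al. (2023) showed that spherical gradient flow on the squared loss can fail on spiked data. Neither work treats two steps on one sample.

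**Borrowed ideas.** Label-weighted covariance matrices come from spectral methods (Mondelli and Montanari, 2018). Exponents that depend on eigenvalues are familiar from Pólya urns (Janson, 2004) and incremental PCA (Balsubramani et al., 2013). The geometric weights in Section 4.2 follow Combes and Thomas (1973).

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $a_\pm=\max(\pm a,0)$. The standard normal density is $\varphi$, and $H_j$ is the $j$-th Hermite polynomial. Limits are taken as $D\to\infty$, and $\ell=\log D$.

A quantity is *negligible* if it is $O(D^{-K})$ for every $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

The proofs use a small fixed $\epsilon>0$. Constants $C$ do not depend on $\epsilon$, while $c>0$ and $C_\epsilon$ may. No constant depends on the learning rates or the initialization scale. We write $X\lessapprox Y$ for $X\le D^{C\epsilon}Y$, and $X\approx Y$ when this holds in both directions.

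## 2 Learning a SIM with Sample Reuse

**Model.** The samples $(x_t,y_t)_{t\ge0}$ are independent copies of
$$x\sim\mathcal N(0,Q),\qquad y=f(z^*),\qquad z^*=\frac{\langle x,w^*\rangle}{\|Q^{1/2}w^*\|},$$
where $w^*\in\mathbb R^d$ is a unit vector with $Qw^*\ne0$.

**Assumption 1.** We have $\|Q\|=O(1)$, and only $O(1)$ eigenvalues of $Q$ exceed $1$. For every fixed $\epsilon>0$, there are $\Omega(D)$ eigenvalues in $[1-\epsilon,1]$.

Thus $Q$ is scaled so that the upper edge of its bulk is $1$. The assumption covers the identity, bounded spikes, and limiting spectral distributions with finitely many outliers. The dimension $d$ may be much larger than $D$.

**Learning method.** The loss is $\mathcal L(w)=1-y\,\sigma(\langle w,x\rangle)$, where $\sigma$ is the ReLU and $\sigma'(0)=0$. RepSGD starts from $w_0=rw'/\|w'\|$ with $w'\sim\mathcal N(0,I_d)$. On the sample $(x_t,y_t)$ it computes
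$$\tilde w_t=w_t-\eta_1\nabla\mathcal L(w_t),\qquad w_{t+1}=w_t-\eta_2\nabla\mathcal L(\tilde w_t),$$
with $\eta_1\ge0$ and $\eta_2>0$. As BMI specify, there is no spherical projection and no retraction. Taking $\eta_1=0$ gives vanilla SGD. Separating cases by the signs of $y_t$ and $\langle w_t,x_t\rangle$ gives $w_{t+1}=w_t+\eta_2g_tx_t$, where
$$g=y\,\mathbf 1\{\langle w,x\rangle>0\}+y_-\mathbf 1\{0<\langle w,x\rangle\le\eta_1y_-\|x\|^2\}. \tag{2.1}$$

**Remark 1.** Making both rates negative amounts to replacing $f$ by $-f$. By homogeneity, multiplying $w_t$ by a positive scalar between steps amounts to rescaling the later learning rates. Normalization and weight decay are therefore special cases of learning-rate schedules.

## 3 Main Results

### 3.1 Notation and assumptions

**Assumption 2.** The link $f:\mathbb R\to[-1,1]$ is fixed and even, with $\mathbb Ef=0$. Its information exponent $k=\min\{j\ge1:\mathbb E[fH_j]\ne0\}$ is finite and at least $4$.

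In particular $k$ is even and $|g|\le1$. Set
$$v=\frac{Qw^*}{\|Q^{1/2}w^*\|},\qquad R_t=\|Q^{1/2}w_t\|,\qquad m_t=\frac{\langle v,w_t\rangle}{R_t},\qquad \rho_t=\frac{\eta_1D}{R_t}.$$
Here $m_t$ is the correlation used by BMI, and *weak recovery* means that $|m_t|$ reaches a positive constant. The quantity $\rho_t$ measures the strength of reuse.

For $\rho>0$, define
$$\omega_\rho(y)=y_-\int_0^{\rho y_-}z\varphi(z)\,dz,\qquad A(\rho)=\mathbb E\,\omega_\rho(y)\asymp\min(1,\rho^2),$$
$$M_\rho=\frac{\mathbb E[\omega_\rho(y)xx^\top]}{A(\rho)}=Q+\beta(\rho)vv^\top,\qquad \beta(\rho)=\frac{\mathbb E[\omega_\rho(y)H_2(z^*)]}{A(\rho)}.$$
Put $A(0)=0$. By dominated convergence, $\beta$ extends continuously to $[0,\infty]$, with
$$M_\infty=\frac{\mathbb E[y_-xx^\top]}{\mathbb E y_-},\qquad M_0=\frac{\mathbb E[y_-^3xx^\top]}{\mathbb E y_-^3}.$$

Let $V$ be the smallest $Q$-invariant subspace that contains $v$ and all eigenvectors with eigenvalue above $1$. Let $\Lambda_\rho$ be the top eigenvalue of $M_\rho$ on $V$, and let $\gamma_\rho=\Lambda_\rho-1$. The sample exponent is governed by
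$$\boxed{\ \Gamma=\max\Big\{2\gamma_\infty,\ \ \frac{(\gamma_\infty)_++\gamma_0}{2}+\frac1{k-2},\ \ \frac1{k-2}\Big\}.\ }$$

We call the problem *aligned* if $Qw^*=\lambda w^*$ for a fixed $\lambda>0$ and $Q\preceq I$ on $(w^*)^\perp$. Then $\Lambda_\rho=\lambda(1+\beta(\rho))$. The isotropic and spiked covariances in the experiments of BMI are aligned, up to scale. Finally, let $c_f=\mathbb E[fH_k]\,\mathbb E[\sigma H_k]/(k-1)!$.

### 3.2 Sample complexity with constant learning rates

**Theorem 1 (Lower bound).** Under Assumptions 1 and 2, fix $\zeta\in(0,1)$. For every $w^*$ and all $\eta_1\ge0$, $\eta_2>0$, $r>0$, w.o.p.,
$$|m_t|\le D^{-\zeta/3}\qquad\text{for all }t\le D^{1+(1-\zeta)/\Gamma}.$$
If $\eta_1\le\eta_2$, the same holds with $\Gamma$ replaced by $1/(k-2)$.

**Theorem 2 (Matching upper bound).** Suppose in addition that the problem is aligned and $c_f>0$. For every $\zeta>0$ there are a constant $\delta>0$ and parameters $\eta_1,\eta_2,r$ such that, with probability $1-o(1)$, we have $|m_t|\ge\delta$ for some $t\le D^{1+1/\Gamma+\zeta}$.

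The condition $c_f>0$ is the usual sign condition under which vanilla SGD moves toward the index.

**Remark 2.** Since $\Gamma=O(1)$, constant learning rates never give nearly linear sample complexity for these links. If the generative exponent exceeds two, then $\beta\equiv0$. If also $\|Q\|\le1$, the exponent cannot fall below $k-1$, however large $k$ is.

**Remark 3.** In a two-layer network with fixed output weights, the correlation loss decouples the neurons. By a union bound, Theorem 1 holds for all neurons of a network of polynomial width, with the larger of the values of $\Gamma$ for $f$ and $-f$.

### 3.3 Lower bound for arbitrary schedules

A *schedule* chooses $\eta_{1,t},\eta_{2,t}\ge0$ before seeing sample $t$. It may use the whole past, and it may know $Q$, $f$ and $w^*$.

**Theorem 3 (Spectral threshold).** Under Assumptions 1 and 2, fix $\zeta\in(0,1/2)$.

1. Suppose that, for a constant $c_0>0$, $\max_\rho\gamma_\rho\le-c_0$ and $Q$ has no eigenvalue in $(1-c_0,1)$. Then for every schedule, w.o.p., $|m_t|\le D^{-1/2+\zeta}$ for all $t\le D^{k-1-\zeta}$.
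2. If, in the setting of (1), the schedule keeps $\rho_t\ge D^{-(k-2)/4+\zeta}$, then this bound holds for all $t\le D^K$, for any fixed $K$.
3. If the problem is aligned and $\max_\rho\gamma_\rho>0$, then some schedule achieves weak recovery within $\ell^2D^{1+\zeta}$ steps, with probability $1-o(1)$.

**Remark 4.** Part (2) applies when the weights are normalized to $R_t=1$ and $\eta_1\asymp1/D$, which is the scale used in the isotropic literature.

## 4 Proof Outline of Theorem 1

We first compute the mean update. We then turn it into growth rates for three norms of $w_t$ and show that these norms follow their rates. The appendix contains the remaining proofs.

### 4.1 Analysis of the mean update

Fix $w$, with associated $R,m,\rho$. Let $q=Qw/R$ and $\Delta(w)=\mathbb E[gx]$. Both $q$ and $v$ have bounded norm.

**Lemma 1.** Uniformly over $|m|\le1/10$ and $\rho\ge0$,
$$\Delta(w)=A(\rho)\Big(\frac{M_\rho w}{R}+e_1q+e_2\Big)+c_fm^{k-1}v+e_3+e_4,$$
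where $|e_1|\le CD^{-1/2}$, $\|e_2\|\le C(m^2+\ell^4/D)$, $\|e_3\|\le Cm^k$, and $\|e_4\|$ is negligible.

For a matrix $B$, define the growth rate of $\|Bw\|$ and the effective step of the power iteration by
$$\partial_B=\frac{\langle Bw,B\Delta(w)\rangle}{\|Bw\|^2},\qquad \alpha=\frac{A(\rho)}R.$$
We use $\eta_2\partial_B$ only for bounded $B$, at polynomially many steps with $\eta_2\le\|Bw\|$. The total contribution of $e_4$ is then negligible, so we omit it from now on.

Suppose that $\|B\|\le C$, $\|BQw\|\le C\|Bw\|$ and $R\max(|m|,D^{-3/4})\le C\|Bw\|$. Lemma 1 then gives
$$\partial_B=\alpha\Big(\frac{\langle Bw,BM_\rho w\rangle}{\|Bw\|^2}+O(|m|)+o(1)\Big)+O\Big(\frac{m^{k-2}}R\Big). \tag{4.1}$$

### 4.2 Growth of the signal and of the bulk

We measure the bulk by $N=\|\Pi w\|$, where $\Pi$ projects onto the eigenvalues of $Q$ in $[1-\epsilon,1]$. Note that $N\le2R$ and $cD\le\operatorname{rank}\Pi\le2D$.

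The space $V$ can have large dimension, so we measure the signal with a weighted norm. Let $V_j$ be spanned by $v,Qv,\dots,Q^jv$ and the eigenvectors with eigenvalue above $1$. Let $P_j$ project onto $V_j\cap V_{j-1}^\perp$, where $V_{-1}=\{0\}$. Define
$$S=\sum_{j\ge0}(1-\epsilon)^jP_j,\qquad \mu=\frac{\|Sw\|}{N},\qquad \nu=\frac{\mu^{k-2}}N.$$
The rank of $P_0$ is bounded and the other ranks are at most one, so $\|S\|_F\le C_\epsilon$. Since $v\in V_0$, we have $R|m|\le C\|Sw\|$, and hence $|m|\le C\mu$.

**Lemma 2.** If $\mu=o(1)$ and $R\le D^{1/4}N$, then
$$\partial_\Pi\ge(1-2\epsilon)\alpha-C\nu,\qquad \partial_{Q^{1/2}}\le(1+\epsilon)\alpha+C\nu.$$
If also $\mu\ge D^{-1/2}$, then $\partial_S\le(\Lambda_\rho+C\epsilon)\alpha+C\nu$.

*Proof.* Let $M$ be $Q$ or $M_\rho$. It is symmetric and maps $V_j$ into $V_{j+1}$, so $P_iMP_j=0$ for $|i-j|\ge2$. We have $SM=M'S$ with $M'=\sum_{i,j}(1-\epsilon)^{i-j}P_iMP_j$. The two off-diagonal bands of $M$ each have norm at most $\|M\|$, so $\|M'-M\|\le C\epsilon$ on $V$. Therefore
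$$\|SQw\|\le C\|Sw\|,\qquad \langle Sw,SM_\rho w\rangle\le(\Lambda_\rho+C\epsilon)\|Sw\|^2. \tag{4.2}$$
Both $|\langle v,w\rangle|$ and the component of $w$ on eigenvalues above $1$ are at most $C\mu N$. Hence
$$\langle\Pi w,\Pi M_\rho w\rangle\ge(1-\epsilon-C\mu)N^2,\qquad \langle Qw,M_\rho w\rangle\le(1+C\mu)R^2.$$
The hypotheses of (4.1) hold for $B=\Pi,Q^{1/2},S$, and $m^{k-2}/R\le C\nu$. ∎

### 4.3 Analysis of the noisy dynamics

**Lemma 3.** Fix $K$, a deterministic matrix $B$ and a schedule, and let $Y_j=\|Bw_j\|$. W.o.p., the following hold for all $u\le t\le D^K$.

(a) If $Y_j\ge\eta_{2,j}\|B\|D^\epsilon\sqrt{j+1}$ for all $j\in[u,t)$, then
$$\log(Y_t/Y_u)\ge\sum_{u\le j<t}\eta_{2,j}\partial_B(w_j)-1.$$

(b) If the same condition holds with $\|B\|_F$ in place of $\|B\|$, then
$$\log(Y_t/Y_u)\le\sum_{u\le j<t}\eta_{2,j}\partial_B(w_j)+1.$$

Informally, these lemmas give the following picture. Rescale so that $\eta_2=1$, and set $L=\eta_1D$. After the first $D$ steps, training has three phases.

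| Range of $R_t$ | Growth of $R_t$ | Effect of reuse on $m_t$ |
|---|---|---|
| $[D,L]$ | $t$ | proportional to $R_t^{\gamma_\infty}$ |
| $[L,L^2/D]$ | $(L^2t)^{1/3}$ | proportional to $R_t^{\gamma_0}$ |
| above $L^2/D$ | $\sqrt{Dt}$ | no further gain |

The vanilla drift $c_fm^{k-1}v$ takes over once $t\,m_t^{k-2}/R_t$ is of order one. The three terms of $\Gamma$ correspond to recovery in the first phase, a takeover at the end of the second, and no use of reuse.

## 5 Examples

**Every exponent occurs.** Fix a link with $c_f>0$ and take $Q=I_d+(\lambda-1)w^*w^{*\top}$. As $\lambda$ ranges over $(0,\infty)$, the optimal exponent $1+1/\Gamma$ varies continuously over $(1,k-1]$.

**The two classical exponents do not determine the rate.** Fix $s>0$ and let $\chi=(z^*)^2$. By continuity there are intervals $I\subset J$ with
$$\mathbb E[\chi\mid\chi\in I]=\mathbb E[\chi\mid\chi\in J]=s,\qquad \mathbb P(\chi\in J)=2\,\mathbb P(\chi\in I)>0.$$
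Let $f=1$ for $\chi\in I$, $f=-1$ for $\chi\in J\setminus I$, and $f=0$ otherwise. Then $\mathbb Ef=\mathbb E[f\chi]=0$. Writing $I=[i_1,i_2]$, we get
$$\mathbb E[fH_4]=\mathbb E[f\cdot(\chi-i_1)(\chi-i_2)]<0.$$
Since $\mathbb E[\sigma H_4]=-\varphi(0)$, we have $k=4$ and $c_f>0$. Also $1+\beta\equiv s$, so the generative exponent is two whenever $s\ne1$. For an aligned problem, put $\Lambda=\lambda s$. The optimal exponent is
$$1+\frac1\Gamma=\begin{cases}3,&\Lambda\le1,\\[2pt] 1+\dfrac{2}{2\Lambda-1},&1\le\Lambda\le3/2,\\[8pt] 1+\dfrac1{2(\Lambda-1)},&\Lambda\ge3/2.\end{cases}$$
Thus, already for $Q=I_d$, links with information exponent four and generative exponent two realize every sample exponent in $(1,3]$.

**Reuse can destroy learnability.** Let $Q$ have eigenvalues $1$ and $\lambda<1$, each with multiplicity $d/2$, and let $w^*$ lie in the lower eigenspace. If $\lambda\max_\rho(1+\beta(\rho))<1$, then Theorem 3(1) rules out any improvement of the exponent $k-1$. By Theorem 3(2), normalized RepSGD with $\eta_1\ge1/D$ fails for every polynomial time. When $c_f>0$, vanilla SGD learns the same problem from $D^{k-1+\zeta}$ samples (Case III of Appendix D). If the generative exponent exceeds two, every $\lambda<1$ works, so the condition number can be arbitrarily close to one.

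## 6 Conclusion

Reuse makes an unnormalized ReLU neuron run a power iteration on a label-weighted covariance matrix. With constant learning rates, this improves the exponent $k-1$ to $1+1/\Gamma$ at best. Below the spectral threshold of Theorem 3, no schedule gains anything from it.

Our lower bounds allow indices that are not eigenvectors, but we proved matching upper bounds only for aligned problems. We did not treat links that are not even, learning rates of opposite signs, or rapidly decaying spectra.

# Supplementary Material

## A Proof of Lemma 1

**The vanilla term.** The Hermite expansion gives $\mathbb E[y\sigma(\langle w,x\rangle)]=R\psi(m)$, where
$$\psi(m)=\sum_{j\ge k}\mathbb E[fH_j]\,\mathbb E[\sigma H_j]\frac{m^j}{j!}.$$
Since $\nabla R=q$ and $\nabla m=(v-mq)/R$, the first term of (2.1) contributes
$$\psi'(m)v+(\psi(m)-m\psi'(m))q=c_fm^{k-1}v+O(m^k).$$

**The reuse term.** Let $z=\langle w,x\rangle/R$. Gaussian regression gives
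$$x=za+x^\circ,\qquad x^\circ=z^*a^*+x',\qquad a=\frac{q-mv}{1-m^2},\qquad a^*=\frac{v-mq}{1-m^2},$$
with $x'$ centered Gaussian and independent of $(z,z^*)$. The covariance of $x^\circ$ has bounded norm and trace $D+O(1)$. Hence $\chi=\|x^\circ\|^2/D$ satisfies $\mathbb E(\chi^2-1)^2\le C/D$.

The second term of (2.1) is $h=y_-\mathbf 1\{0<z\le\theta'\}$, with $\theta'=\rho y_-\|x\|^2/D$. We first replace it by $h^\circ=y_-\mathbf 1\{0<z\le\theta\}$, with $\theta=\rho y_-\chi$. Write $A=A(\rho)$ and fix a unit vector $u$.

W.o.p., $|z|$, $|\langle a,x^\circ\rangle|$ and $|\langle u,x\rangle|$ are at most $\ell$, and $\|x\|^2\in[D/2,2D]$. On this event $|\theta-\theta'|\le C\theta'\ell|z|/D$. If $h\ne h^\circ$, then $z$ lies between $\theta$ and $\theta'$. So $z\asymp\theta'\le2\rho$, and
$$|z-\theta|\le C\ell z^2/D\le C\ell^3A/D.$$
Given $(z^*,x')$, the threshold $\theta$ is fixed and $z$ has bounded density. Therefore $\|\mathbb E[(h-h^\circ)x]\|\le C\ell^4A/D$, up to a negligible term.

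Next, let $p_+$ and $p_-$ be the even and odd parts, in $z^*$, of the conditional density of $z$ given $z^*$. With $\varsigma^2=1-m^2$,
$$p_+=\varsigma^{-1}\varphi(z/\varsigma)\,e^{-m^2(z^*)^2/(2\varsigma^2)}\cosh(mzz^*/\varsigma^2),$$
and $p_-$ has $\sinh$ in place of $\cosh$. For $z>0$, Taylor's formula in $m$ gives
$$|p_+-\varphi(z)|+\big|p_-/z-mz^*\varphi(z)\big|\le Cm^2e^{-z^2/4+(z^*)^2/8}.$$

The map $(z^*,x')\mapsto-(z^*,x')$ preserves the law of the pair. It fixes $y$ and $\theta$, because $f$ is even, and it negates $x^\circ$. Hence
$$\mathbb E[h^\circ z]=\mathbb E\Big[y_-\int_0^\theta zp_+\,dz\Big]=\mathbb E[\omega_{\rho\chi}(y)]+O(Am^2),$$
$$\mathbb E[h^\circ x^\circ]=\mathbb E\Big[y_-x^\circ\int_0^\theta p_-\,dz\Big]=m\,\mathbb E[\omega_{\rho\chi}(y)z^*x^\circ]+O(Am^2).$$
To bound the errors, we tested against a unit vector and used Cauchy–Schwarz together with $\int_0^\theta ze^{-z^2/4}dz\le CA(1+\chi^2)$.

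For $s\ge0$ we have $|e^{-s\chi^2}-e^{-s}|\le2\min(1,s)|\chi^2-1|$. It follows that $|\omega_{\rho\chi}-\omega_\rho|\le CA|\chi^2-1|$. Replacing $\chi$ by $1$ therefore gives
$$\mathbb E[h^\circ z]=A\big(1+e_1+O(m^2)\big),\qquad \mathbb E[h^\circ x^\circ]=A\big((1+\beta)ma^*+O(m^2+|m|D^{-1/2})\big),$$
with $|e_1|\le CD^{-1/2}$. Finally, $a=q-mv+O(m^2)$, $a^*=v+O(|m|)$ and $|m|D^{-1/2}\le m^2+1/D$. Thus
$$\mathbb E[h^\circ x]=A\big((1+e_1)q+\beta mv+O(m^2+1/D)\big).$$
Since $q+\beta mv=M_\rho w/R$, the lemma follows. ∎

## B Control of the noise

Let $(u_j)$ be a given sequence of vectors, each determined before sample $j$, and let $B$ be a deterministic matrix. The following hold w.o.p. at all times up to $D^K$.

- **(F1)** $|\langle u_j,x_j\rangle|\le\ell\|u_j\|$, $\|Bx_j\|\le\ell\|B\|_F$ and $\|\Pi x_j\|^2\ge cD$.
- **(F2)** If $\|u_j\|\le a_j$ for deterministic $a_j$, then $\big|\sum_{j<t}\langle u_j,g_jx_j-\Delta(w_j)\rangle\big|\le\ell\,(\sum_{j<t}a_j^2)^{1/2}$.
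- **(F3)** $\sum_{u\le j<t}g_j^2\ge c(t-u)$ whenever $t-u\ge\ell^3$.

(F1) follows from Gaussian tail bounds. (F2) holds because the martingale increments are conditionally sub-Gaussian with parameter $Ca_j$. For (F3), note that $g^2\ge y_+^2\mathbf 1\{\langle w,x\rangle>0\}$. By the symmetry $x\mapsto-x$, the conditional mean of $g^2$ is at least $\mathbb Ey_+^2/2>0$. Azuma's inequality then applies.

*Proof of Lemma 3.* Let $\xi_j=\eta_{2,j}g_j\langle Bw_j,Bx_j\rangle/Y_j^2$ at steps satisfying the condition in (a), and let $\xi_j=0$ at other steps. By (F1), $|\xi_j|\le\ell D^{-\epsilon}/\sqrt{j+1}$, so $\sum_j\xi_j^2=o(1)$. By (F2), all partial sums of $\xi_j-\mathbb E[\xi_j\mid\text{past}]$ are $o(1)$.

At a step satisfying the condition, $\mathbb E[\xi_j\mid\text{past}]=\eta_{2,j}\partial_B(w_j)$. Expanding $Y_{j+1}^2$ gives
$$\xi_j-2\xi_j^2\le\log\frac{Y_{j+1}}{Y_j}\le\xi_j+\frac{\eta_{2,j}^2\|Bx_j\|^2}{2Y_j^2}.$$
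Summing proves (a). Under the condition in (b), the last term is at most $\ell^2D^{-2\epsilon}/(j+1)$, which sums to $o(1)$. ∎

## C Proof of Theorem 1

By homogeneity, take $\eta_2=1$. Let $L=\eta_1D$, so that $\alpha_j\asymp\min(1/R_j,L^2/R_j^3)$. Define the *clock* and the predicted norm by
$$\tau(u,t)=\sum_{u\le j<t}\alpha_j,\qquad \bar R_t=\max\big\{R_0,\ \sqrt{Dt},\ \min(t,(L^2t)^{1/3})\big\}.$$
Let $T=D^{1+(1-\zeta)/\Gamma}\le D^{k-1}$ and $t_0=\lceil\ell^3\rceil$. Take $\epsilon$ sufficiently small in terms of $\zeta$.

### C.1 Initialization

Write $w_t=\sum_{j=-1}^{t-1}g_jx_j$, with $x_{-1}=w'$ and $g_{-1}=r/\|w'\|$. By Gaussian tail bounds, the Gram matrix of $(\Pi x_j)_{-1\le j<t_0}$ has diagonal entries at least $cD$ and off-diagonal entries $O(\ell^2\sqrt D)$. Hence, for $t\le t_0$,
$$N_t^2\ge cD\sum_{j=-1}^{t-1}g_j^2,\qquad \|Sw_t\|^2\le C_\epsilon\ell^5\sum_{j=-1}^{t-1}g_j^2.$$
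This gives $\mu_t\le\ell^3D^{-1/2}$ for $t\le t_0$. Since $R_0^2\le2Dg_{-1}^2$ w.o.p., (F3) gives $N_{t_0}\ge c(R_0+\sqrt{Dt_0})$. Also $R_{t_0}\le R_0+t_0\ell\sqrt D$.

Call a time $j\ge t_0$ *good* if
$$R_j\le D^{1/4}N_j\qquad\text{and}\qquad\mu_j^{k-2}\max(1,j/N_j)\le D^{-\zeta/2}.$$
Fix $t\in[t_0,T]$ and assume that all $j\in[t_0,t)$ are good. We show that $t$ is good. Lemma 2 applies at the earlier times, and
$$\sum_{t_0\le j<t}\nu_j\le D^{-\zeta/2}\sum_{t_0\le j<t}\frac1j=o(1).$$
Each estimate proved below for $t$ also holds at all earlier times from $t_0$ on, by the same argument.

### C.2 Growth of the norm

**Noise floor.** Let $n_j=\Pi w_j/N_j$. Then
$$N_{j+1}^2=(N_j+g_j\langle n_j,x_j\rangle)^2+g_j^2\big(\|\Pi x_j\|^2-\langle n_j,x_j\rangle^2\big).$$
For $b\ge0$ we have $\sqrt{a^2+b^2}\ge|a|+\frac13\min(b^2/|a|,b)$. With (F1), this gives
$$N_{j+1}\ge N_j+g_j\langle n_j,x_j\rangle+cg_j^2\min(D/N_j,\sqrt D).$$
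Let $N^*=\max_{t_0\le j\le t}N_j$, which is at least $\sqrt D$. The middle term has conditional mean $N_j\partial_\Pi\ge-CN^*\nu_j$. By (F2), for $t_0\le u\le t$,
$$N_t\ge N_u-o(N^*)-2\ell\sqrt t+\frac{cD}{N^*}\sum_{u\le j<t}g_j^2.$$
For $t\ge2t_0$, taking $u=t_0$ and using (F3) gives $N^*\ge c\sqrt{Dt}$. For $t<2t_0$, this follows from C.1. Taking $u$ to be the maximizing time then gives $N_t\ge N^*/2$. Hence
$$N_t\ge c(R_0+\sqrt{Dt}). \tag{C.1}$$
In particular, one step changes $N_j$ and $R_j$ by a factor $1+o(1)$, and $\alpha_j=o(1)$.

**The clock.** By (C.1) and Lemmas 2 and 3(a), $\log(N_t/N_u)\ge(1-2\epsilon)\tau(u,t)-2$. Also $N_t/N_{t_0}\le D^C$, because each step changes $N$ by at most $\ell\sqrt{2D}$. Thus
$$\tau(t_0,t)\le C\ell,\qquad e^{\tau(u,t)}\lessapprox N_t/N_u. \tag{C.2}$$
Similarly, Lemmas 2 and 3(b) give
$$R_t/R_u\lessapprox e^{\tau(u,t)}\quad\text{if }R_j\ge D^\epsilon\sqrt{D(j+1)}\text{ for all }j\in[u,t). \tag{C.3}$$

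**Comparison with $\bar R_t$.** We claim that
$$N_t\approx R_t\approx\bar R_t. \tag{C.4}$$

First, let $u\in[t_0,t]$ be minimal such that $R_j>D^{2\epsilon}(R_0+\sqrt{Dj})$ on $[u,t)$. Minimality and (C.1) give $R_u\lessapprox N_u$. Then (C.2) and (C.3) give $R_t\lessapprox N_t$. Conversely, $N_t\le2R_t$.

Second, let $u\in[t_0,t]$ be minimal such that $R_j>D^{2\epsilon}\bar R_t$ on $[u,t)$. Then $R_u\lessapprox\bar R_t$, and $\alpha_j\le C/t$ on $[u,t)$. So (C.3) gives $R_t\lessapprox\bar R_t$.

Third, (C.2) and the first point give $R_j\lessapprox R_t$ for $t_0\le j\le t$. Hence
$$C\ell\ge\tau(t_0,t)\gtrapprox(t-t_0)\min(1/R_t,L^2/R_t^3).$$
For $t\ge2t_0$, this yields $R_t\gtrapprox\min(t,(L^2t)^{1/3})$. Together with (C.1), which also covers $t<2t_0$, this proves (C.4).

### C.3 Growth of the signal

Let $u\in[t_0,t]$ be minimal such that $\mu_j>D^{-1/2+2\epsilon}$ on $[u,t)$. One step changes $\|Sw\|$ by at most $C_\epsilon\ell$, so $\mu_u\lessapprox D^{-1/2}$. By (C.1), Lemma 3(b) applies to $S$ on $[u,t)$. With Lemma 2 and (C.2), it gives
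$$\|Sw_t\|\lessapprox\|Sw_u\|\exp\sum_{u\le j<t}\Lambda_{\rho_j}\alpha_j.$$

Call $\log(R''/R')$ the *log-length* of an interval $[R',R'']$. Let $a\ell$ and $b\ell$ be the log-lengths of the intersections of $[\bar R_u,\bar R_t]$ with $[D,L]$ and with $[L,L^2/D]$. Set $a=b=0$ if $L\le D$.

By (C.2) and (C.4), the steps of $[u,t)$ at which $\bar R_j$ lies in a given interval $I$ have total clock at most the log-length of $I\cap[\bar R_u,\bar R_t]$, plus $C\epsilon\ell$. Thus the steps with $\bar R_j\approx L$ or $\bar R_j\approx L^2/D$ contribute $O(\epsilon\ell)$. We take these two windows wide enough to absorb the error in (C.4). The other steps fall into four classes.

- If $\bar R_j\le D$, then $j\le D$ and $\alpha_j\le C_\epsilon/\sqrt{Dj}$. The total clock is at most $C_\epsilon$.
- If $\bar R_j\in[D,L]$, then $\rho_j\ge D^\epsilon$, so $\Lambda_{\rho_j}=\Lambda_\infty+o(1)$.
- If $\bar R_j\in[L,L^2/D]$, then $\rho_j\le D^{-\epsilon}$, so $\Lambda_{\rho_j}=\Lambda_0+o(1)$.
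- If $\bar R_j\ge L^2/D$, then $R_j\ge\max(L^2/D,c\sqrt{Dj})$. Comparison with an integral bounds the total clock by $C\sum_jL^2/R_j^3\le C_\epsilon$.

Since $0\le\Lambda_\rho\le C$, we obtain $\|Sw_t\|\lessapprox\|Sw_u\|D^{\Lambda_\infty a+\Lambda_0b}$. Also $N_t/N_u\gtrapprox D^{a+b}$ by (C.4). Hence
$$\mu_t\lessapprox D^{-1/2+\gamma_\infty a+\gamma_0b}. \tag{C.5}$$

### C.4 Optimization over the learning rates

Write $\max(t,D)=D^{1+s}$ and $\max(1,t/\bar R_t)=D^\xi$, so that $\xi\le s/2$. We claim that
$$E:=\gamma_\infty a+\gamma_0b+\frac \xi{k-2}\le\frac{\Gamma s}2. \tag{C.6}$$
This is clear if $a=b=0$. Otherwise $t>D$, $\bar R_t>R_0$, and $L=D^{1+p}$ with $p>0$. The definition of $\bar R_t$ then gives
$$\xi=\begin{cases}0,&s\le p,\\ 2(s-p)/3,&p\le s\le4p,\\ s/2,&s\ge4p,\end{cases}$$
$$a\le\min(s,p),\qquad b\le b^*:=\min\Big(p,\frac{(s-p)_+}3\Big)\le\frac s4.$$

If $a=0$, then $E\le\big(\frac{(\gamma_0)_+}4+\frac1{2(k-2)}\big)s\le\Gamma s/2$.

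If $a>0$, then $\bar R_u<L$, so $b=b^*$ and
$$E\le(\gamma_\infty)_+\min(s,p)+\gamma_0b^*+\frac \xi{k-2}.$$
The right side is continuous and piecewise linear in $s$, vanishes at $0$, and has breaks at $p$ and $4p$. At $s=p$ it equals $(\gamma_\infty)_+p\le\Gamma p/2$. At $s=4p$ it equals $\big((\gamma_\infty)_++\gamma_0+\frac2{k-2}\big)p\le2\Gamma p$. Its final slope is $\frac1{2(k-2)}\le\Gamma/2$. This proves (C.6).

Since $\Gamma s\le1-\zeta$, (C.4)–(C.6) give
$$\mu_t\max(1,t/N_t)^{1/(k-2)}\lessapprox D^{-\zeta/2}.$$
For small $\epsilon$, this and (C.4) show that $t$ is good and that $|m_t|\le C\mu_t\le D^{-\zeta/3}$. The induction is complete.

If $\eta_1\le\eta_2$, then $L\le D$ and $a=b=0$. In that case (C.6) holds with $1/(k-2)$ in place of $\Gamma$, and so does the rest of the proof. ∎

## D Proof of Theorem 2

It suffices to prove the time bound $D^{1+1/\Gamma+C\zeta}$ for small $\zeta$. Take $\epsilon$ much smaller than $\zeta$. Let $\eta_2=1$, $L=\eta_1D$ and $Y_t=|m_t|R_t$. In this section only, set $\nu=m^{k-2}/R$.

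In the aligned case we have
$$M_\rho v=\Lambda_\rho v,\qquad \|v\|^2=\lambda,\qquad \langle q,v\rangle=\lambda m,\qquad \|q\|^2\le1+\lambda m^2.$$
Also $\min_\rho\Lambda_\rho>0$, by continuity on $[0,\infty]$. Choose $\delta$ small in terms of $\epsilon$. For $D^{-3/4}\le|m|\le\delta$, Lemma 1 gives
$$\partial_{v^\top}\ge(\Lambda_\rho-\epsilon)\alpha+\tfrac12c_f\lambda\nu,\qquad -\epsilon(\alpha+\nu)\le\partial_{Q^{1/2}}\le\alpha+\epsilon(\alpha+\nu). \tag{D.1}$$

With probability $1-o(1)$, we have $|m_0|\approx D^{-1/2}$, and a suitable $r$ puts $R_0$ within a factor two of any prescribed value. Let $p=(1+\zeta)/(4\Gamma)$. We choose the parameters and a cutoff $R_{\max}$ according to which term attains the maximum in $\Gamma$.

| Case | $R_0$ | $L$ | $R_{\max}$ |
|---|---|---|---|
| I (first term) | $D^{1+\zeta}$ | $D^{1+\zeta+4p}$ | $L$ |
| II (second term) | $D^{1+\zeta}$ if $\gamma_\infty>0$, otherwise $L$ | $D^{1+\zeta+p}$ | $LD^p$ |
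| III (third term) | $D^{k/2+\zeta}$ | $0$ | $\infty$ |

Let $t$ be the first time at which one of the following conditions fails:
$$|m_t|<\delta,\quad |m_t|\ge D^{-1/2-\zeta/8},\quad R_t^2\ge D^{1+\zeta/2}(t+1),\quad R_t\le R_{\max},\quad t<D^k. \tag{D.2}$$
We show that only the first can fail.

Before time $t$, both parts of Lemma 3 apply to $v^\top$ and $Q^{1/2}$. By (F1), $Y_t/Y_0\le D^C$. The first inequality in (D.1) therefore gives
$$\sum_{j<t}(\alpha_j+\nu_j)\le C\ell. \tag{D.3}$$
Consequently, for $u\le u'\le t$,
$$1\lessapprox R_{u'}/R_u\lessapprox e^{\tau(u,u')},\qquad Y_u\gtrapprox Y_0\exp\sum_{j<u}\Lambda_{\rho_j}\alpha_j. \tag{D.4}$$

**Case III.** Here $\alpha_j=0$, so $R_j\approx R_0$ and $|m_j|\gtrapprox D^{-1/2}$ for $j\le t$. Thus $\nu_j\gtrapprox D^{-(k-1)-\zeta}$, and (D.3) gives $t\lessapprox D^{k-1+\zeta}$. The last four conditions of (D.2) hold at $t$, so $|m_t|\ge\delta$.

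**Cases I and II.** By (D.4), an upward crossing of an interval by $R_j$ takes clock at least its log-length minus $C\epsilon\ell$. Apply this to the parts of $[R_0,R_u]$ below $LD^{-\epsilon}$ and above $LD^\epsilon$. On these parts $\Lambda_{\rho_j}$ equals $\Lambda_\infty+o(1)$ and $\Lambda_0+o(1)$ respectively. All other terms of the sum in (D.4) are nonnegative. Hence, for $u\le t$,
$$|m_u|\gtrapprox D^{-1/2}e^{G(R_u)},\qquad G(R)=\int_{R_0}^R\big(\gamma_\infty\mathbf 1_{R'\le L}+\gamma_0\mathbf 1_{R'>L}\big)\frac{dR'}{R'}. \tag{D.5}$$
If $R_u<R_0$, then $R_u\approx R_0$, so this bound still holds.

The function $G$ is piecewise linear in $\log R$. Up to $O(1)$, it is nonnegative at $R_0$, $L$ and $R_{\max}$. In Case II this uses $(\gamma_\infty)_++\gamma_0\ge0$, which holds because the second term of $\Gamma$ is at least the third. Since $R_0\lessapprox R_t\le2R_{\max}$, we get $|m_t|\gtrapprox D^{-1/2}$.

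Suppose that $R_t>R_{\max}$. In Case I, (D.5) gives $|m_t|\gtrapprox D^{\zeta/2}$, which is impossible. In Case II, consider the last crossing of $[D^{-C'\epsilon}R_{\max},R_{\max}]$, with $C'$ large enough that its clock is at least one. Along this crossing, (D.5) gives
$$\frac{\nu_j}{\alpha_j}\ge c\,m_j^{k-2}\frac{R_j^2}{L^2}\gtrapprox D^{(k-2)(2\Gamma p-1/2)}\ge D^\zeta.$$
This contradicts (D.3). So $R_t\le R_{\max}$ in both cases.

Finally, $R_j\lessapprox R_t$ for $j\le t$, so (D.3) gives
$$t\lessapprox\max(R_t,R_t^3/L^2)\le D^{1+\zeta+4p}=D^{(1+\zeta)(1+1/\Gamma)}.$$
It follows that $R_t^2/(t+1)\gtrapprox\min(R_t,L^2/R_t)\gtrapprox D^{1+\zeta}$. The last four conditions of (D.2) hold at $t$, so $|m_t|\ge\delta$. ∎

## E Proof of Theorem 3

### E.1 Parts (1) and (2)

Let $T=D^{k-1-\zeta}$ in (1) and $T=D^K$ in (2). Take $\epsilon$ much smaller than $c_0$ and $\zeta/k$. Then $\Pi$ projects onto the eigenvalue $1$. Let $\Pi'$ project onto the eigenvalues at most $1-c_0$, and define
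$$\tilde Sw=\big(Sw,\ D^{-1/2}Q^{1/2}\Pi'w\big).$$
We have $\|\tilde S\|_F\le C_\epsilon$ and $R^2\le N^2+D\|\tilde Sw\|^2$. Redefine $\mu=\|\tilde Sw\|/N$ and $\nu=\mu^{k-2}/N$. Set $\underline\mu=D^{-1/2+\epsilon}$ and $\bar\mu=D^{-1/2+2\epsilon}$. W.o.p., $\mu_0<\underline\mu$. Since $|m|\le C\mu$, it suffices to show that $\mu_t\le\bar\mu$ up to time $T$.

**Drift.** Suppose that $\mu\in[\underline\mu,\bar\mu]$. Then $R\le2D^{2\epsilon}N$. On the first block of $\tilde S$ we use (4.2). On the second block $Q\preceq(1-c_0)I$, and the term $\beta vv^\top$ contributes $O(D^{-1/2})\|\tilde Sw\|^2$. Hence
$$\langle\tilde Sw,\tilde SM_\rho w\rangle\le(1-c_0+C\epsilon)\|\tilde Sw\|^2.$$
By (4.1) and Lemma 2,
$$\partial_{\tilde S}-\partial_\Pi\le-\tfrac12c_0\alpha+C\nu. \tag{E.1}$$

**One step.** Condition on the past, with $\mu_t\in[\underline\mu,\bar\mu]$. Write $\eta=\eta_{2,t}$, $\theta=\eta\sqrt D/N$ and $h=\theta|g|$. Let $\mathcal E_t$ be the event that the new sample satisfies (F1) for $B=\tilde S$ and $u_t=\Pi w_t$. On this event,
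$$X:=\frac{\mu_{t+1}^2}{\mu_t^2}\le\frac{1+2\xi+\iota^2h^2}{1+2\xi'+c_1h^2},\qquad \xi=\frac{\eta g\langle\tilde Sw,\tilde Sx\rangle}{\|\tilde Sw\|^2},\qquad \xi'=\frac{\eta g\langle\Pi w,x\rangle}{N^2}.$$
Here $c_1\in(0,1/8]$ is a constant, $\iota=C_\epsilon\ell D^{-\epsilon}=o(1)$, and $|\xi|,|\xi'|\le\iota h$. Using $2h\le1+h^2$, we get
$$X\le\frac{1+\iota+2\iota h^2}{1-\iota+(c_1-\iota)h^2}\le1+o(1). \tag{E.2}$$
We claim that, for every fixed integer $n\ge1$ and large $D$,
$$\mathbb E[X^n\mathbf 1_{\mathcal E_t}]\le1+1/T. \tag{E.3}$$

Suppose first that $\theta\ge1$. Since $\mathbb Eg^2\ge c$ and $|g|\le1$, we have $h\ge c$ with probability at least $c$. On that event, (E.2) bounds $X$ by a constant below one. Hence the expectation in (E.3) is at most one.

Suppose next that $\theta<1$, so that $h\le1$. The bounds $s-s^2\le\log(1+s)\le s$, valid for $s\ge-1/2$, give $\log X\le2(\xi-\xi')-c_1h^2/2$. Since $|\xi-\xi'|=o(h)$, exponentiating gives $X^n\le1+2n(\xi-\xi')-ch^2$. Thus, up to a negligible term,
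$$\mathbb E[X^n\mathbf 1_{\mathcal E_t}]\le1+2n\eta(\partial_{\tilde S}-\partial_\Pi)-c\theta^2.$$
In part (1), (E.1) bounds the right side by
$$1+Cn\theta\mu^{k-2}D^{-1/2}-c\theta^2\le1+C_\epsilon n^2\,\bar\mu^{2(k-2)}/D\le1+\frac1{2T}.$$
In part (2), we have $\alpha\ge cD^{-(k-2)/2+2\zeta-2\epsilon}/N$ and $\nu\le D^{-(k-2)/2+2k\epsilon}/N$. The right side of (E.1) is then negative. This proves (E.3) in both parts.

**Excursions.** If $\mu_t<\underline\mu$, the computation in (E.2), with $\|\tilde Sw\|$ replaced by $\underline\mu N$, gives $\mu_{t+1}\le2\underline\mu$ on $\mathcal E_t$. So every excursion above $\underline\mu$ starts at a time $u$ with $\mu_u\le2\underline\mu$. By (E.3), the process
$$(1+1/T)^{-(t-u)}\mu_t^{2n}\prod_{u\le j<t}\mathbf 1_{\mathcal E_j},$$
stopped when $\mu_t$ leaves $[\underline\mu,\bar\mu]$, is a nonnegative supermartingale. Apply the maximal inequality and take a union bound over $u\le T$. The probability that $\mu_t$ exceeds $\bar\mu$ by time $T$ is at most $3T(2D^{-\epsilon})^{2n}$, plus a negligible term. Since $n$ is arbitrary, this probability is negligible.

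### E.2 Part (3)

By continuity, there is $\rho\in(0,\infty)$ with $\gamma_\rho>0$. Take $\eta_{1,t}=\rho R_t/D$ and $\eta_{2,t}=R_tD^{-1-\zeta}$. As long as $D^{-1/2-\zeta/8}\le|m_t|<\delta$, Lemma 1 and the identities preceding (D.1) give
$$\eta_{2,t}(\partial_{v^\top}-\partial_{Q^{1/2}})\ge D^{-1-\zeta}\big(A(\rho)\gamma_\rho-C\delta-o(1)\big)\ge cD^{-1-\zeta},$$
provided $\delta$ is a small enough constant.

For $t\le\ell^2D^{1+\zeta}$ and $\epsilon<\zeta/4$, the conditions of Lemma 3 hold at these steps for both matrices. Hence
$$\log|m_t/m_0|\ge ctD^{-1-\zeta}-2$$
up to and including the first exit of $|m_t|$ from the stated range. With probability $1-o(1)$, we have $|m_0|\ge D^{-1/2}/\ell$. The exit therefore occurs at the upper end, and before time $\ell^2D^{1+\zeta}$. ∎
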